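\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{\bf Quantification with Uncertain Labels and Many Classes:\\ A Staircase Limit for the Minimax Risk of a Group Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Bayes quantification learning (GBQL) estimates class prevalences from the predictions of an imperfect classifier and a small set of $n$ instances whose labels may be uncertain. Its theory treats the number of classes $C$ as fixed. We determine how well any method can estimate the total prevalence of a group of classes when $C$ grows faster than the effective number of labels. We assume that every sensitivity is at least $1-\eta>1/2$, that no prevalence exceeds a fixed multiple of $1/C$, and that the uncertain labels are calibrated beliefs with a known distribution whose second moments treat all classes alike. Let $\omega$ be the Brier skill score of the beliefs. Suppose that there are at least $C$ unlabeled instances and that the group contains between a quarter and three quarters of the classes. For each integer $L\geq2$, we prove that the minimax absolute error converges to
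\[
\frac12\Big(\frac{\eta}{1-\eta}\Big)^{L}\qquad\text{when}\qquad C^{1-1/(L-1)}\ll\omega n\ll C^{1-1/L}.
\]
The limiting risk is thus a staircase with infinitely many steps, and label uncertainty enters it only through $\omega n$. An iterated estimating equation attains the limit under first-moment conditions alone. We also show that two features of GBQL can prevent it from reaching this limit. Any estimator that reports one nonnegative prevalence vector for all groups has worst-case bias bounded away from zero when $n=O(C)$. Any estimator that first merges the classes into a few broad categories does asymptotically no better, in the worst case, than one that uses no labels.
\end{abstract}

\section{Introduction}

A verbal autopsy survey aims to find the fraction of deaths due to each cause, or to a group of causes such as infections. What it records is the output of an imperfect classifier. Estimating the class distribution from such output is called \emph{quantification}. If $p$ is the vector of true prevalences of $C$ classes and $M$ is the matrix of misclassification rates, then the mean prediction is
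\begin{equation}\label{eq:q}
q=M'p .
\end{equation}
A large unlabeled sample reveals $q$. Under dataset shift, $M$ cannot be taken from the training data and must be learned from a small, expensive set of local labeled instances.

\citet{fiksel}, extending \citet{datta}, developed \emph{generalized Bayes quantification learning} (GBQL) for this problem. It allows predictions to be probability vectors. It also allows each true label to be replaced by a \emph{belief}, for instance a list of causes that a panel of physicians finds equally likely. They proved consistency, asymptotic normality and validity of interval estimates, all with $C$ fixed. They also noted that the $C(C-1)$ parameters of $M$ are hard to learn from few labels, and their data analysis merges 21 causes into 5 broad categories. This leaves two questions. How few labels suffice when there are many classes but only a broad category is of interest? And what is an uncertain label worth?

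Existing theory for quantification does not answer them. \citet{vaz} obtained the minimax rate for two classes with exact labels. The multi-class bounds of \citet{lipton}, \citet{azizzadenesheli} and \citet{dussap} concern the whole vector $p$, assume exact labels, and are informative only when the number $n$ of labels is at least of order $C$.

In this manuscript we find the limit of the minimax risk for a group prevalence $p(S)=\sum_{i\in S}p_i$. We assume that all sensitivities are at least $1-\eta>1/2$, that $p_i=O(1/C)$, and that the beliefs have a known, balanced distribution. Put $\rho=\eta/(1-\eta)$. With at least $C$ unlabeled instances and $C/4\le|S|\le3C/4$, Theorem \ref{th:stair} gives the following limits, where $\omega n$ is the effective number of labels.

\begin{center}
\begin{tabular}{lccccc}
\hline
Range of $\omega n$ & $\ll1$ & $1$ to $C^{1/2}$ & $C^{1/2}$ to $C^{2/3}$ & $C^{2/3}$ to $C^{3/4}$ & $\cdots$\\
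Limiting risk & $\rho/2$ & $\rho^2/2$ & $\rho^3/2$ & $\rho^4/2$ & $\cdots$\\
Value for $\eta=0.2$ & $12.5\%$ & $3.1\%$ & $0.78\%$ & $0.20\%$ & $\cdots$\\
\hline
\end{tabular}
\end{center}

Any fixed accuracy is therefore reachable while almost every class is absent from the labeled set. Between two thresholds, further labels leave the limiting risk unchanged.

The second question is answered by the factor $\omega$, which is the Brier skill score of the beliefs. Exact labels, lists of candidate causes and Dirichlet beliefs have very different likelihoods. Our lower bound holds for each balanced belief distribution separately, and it shows that they all give the same staircase in $\omega n$.

Finally, we identify two obstacles for GBQL itself. \citet{fiksel} regard it as an advantage over adjusted classify and count that their estimate is always a probability vector. We show that an estimator with this property, if it is not tailored to the group $S$, needs order $C/\eps^2$ labels for a small worst-case error $\eps$. We also show that merging classes before the analysis can discard the entire value of the labels when the composition of the merged categories may shift.

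The closest earlier result is that of \citet{kong}. They estimate the unexplained variance of a $d$-dimensional linear regression by approximating an inverse covariance matrix with a polynomial. The thresholds $d^{1-1/k}$ appear in their upper bound. For well-conditioned covariances they show that accuracy $\eps$ takes $d^{1-\Theta(1/\log(1/\eps))}$ samples, but they do not identify a limiting risk. Here we obtain the exact height and position of every step, for a nonsymmetric matrix whose spectral norm may grow like $\sqrt C$ and whose rows are seen only through beliefs. We know of no earlier result of this kind for quantification.

Several of our tools are borrowed. Inverting a matrix by a randomized Neumann series goes back to \citet{forsythe}, and \citet{agarwal} use a recursion with a fresh sample at each step. Sublinear-time solvers \citep{andoni,kwok} use such series too, but may query rows of their choice. Hiding one bit in a parity of several rarely observed bits is the idea behind the lower bound of \citet{verbin}. Our reduction to a random graph follows the information-percolation method of \citet{polyanskiy} and \citet{abbe}. That nonnegativity can force bias is known in other settings \citep{jacob,abowd}.

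Section \ref{sec:method} describes the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limitations. All proofs are in the Supplement.

\section{Method}\label{sec:method}

We use the model of \citet{fiksel}. An instance of class $y=i$ yields a prediction $a$ in the probability simplex, drawn from a distribution $F_i$ whose mean is the $i$th row of $M$. Categorical predictions are the case $a\in\{e_1,\ldots,e_C\}$. The unlabeled set $\cU$ has $N$ independent instances with $y\sim p$, for which only $a$ is observed. The labeled set $\cL$ has $n$ further independent instances. For each, a belief $b$ is drawn from a distribution $G$ on the simplex, then $y\sim b$ and $a\sim F_y$, and we observe $(b,a)$. Hence
\begin{equation}\label{eq:mom}
E(a)=M'p\ \text{ in }\cU,\qquad E(a\mid b)=M'b\ \text{ in }\cL .
\end{equation}
We write $u=\one/C$ for the uniform vector, $x(S)=\sum_{i\in S}x_i$, and $\|\cdot\|$ for the Euclidean norm.

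\subsection{The effective number of uncertain labels}

Let $B=E_G(bb')$. We call $G$ \emph{balanced with skill $\omega\in(0,1]$} if
\begin{equation}\label{eq:B}
B=\frac1C\Big\{\omega I+(1-\omega)\frac{\one\one'}{C}\Big\}.
\end{equation}
This implies $E(b)=B\one=u$. Every $G$ that is invariant under relabeling of the classes is balanced, unless $b\equiv u$. Taking traces gives
\[
\omega=1-\frac{E\|b-e_y\|^2}{E\|u-e_y\|^2},
\]
so $\omega$ is the Brier skill score of $b$ relative to a uniform guess. Some examples are:
\begin{enumerate}
\item Exact labels with equal class probabilities have $\omega=1$.
\item Equal belief in a uniformly random list of $s<C$ classes has $\omega=(C-s)/\{s(C-1)\}$.
\item The average of the true label and an independent uniform label has $\omega=1/2$.
\item Beliefs drawn from $\mathrm{Dirichlet}(\tau u)$ have $\omega=1/(1+\tau)$.
\end{enumerate}
The last two correspond to the pairing experiment and the simulations of \citet{fiksel}. Our results depend on the sample sizes through
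\[
\lambda=\frac{\omega n}{C},\qquad N_*=\min(N,C).
\]
We call $\lambda$ the effective number of labels per class.

\subsection{Iterated estimating equations}

Suppose that $M_{ii}\geq1-\eta$ for all $i$, with $\eta<1/2$. Then $M=(1-\eta)I+\eta H$ for a stochastic matrix $H$, and $\rho=\eta/(1-\eta)<1$. Given a batch $\cU_0$ of $N_0$ unlabeled instances and a batch $\cL_0$ of $n_0$ labeled instances, define for $x\in\mathbb R^C$
\begin{equation}\label{eq:Phi}
\Phi(x)=x+\frac1{1-\eta}\Big\{\frac1{N_0}\sum_{r\in\cU_0}a_r-\frac1{n_0}\sum_{r\in\cL_0}(b_r'B^{-1}x)\,a_r\Big\}.
\end{equation}
By \eqref{eq:mom}, the term in braces is unbiased for $M'(p-x)$. Therefore
\begin{equation}\label{eq:mean}
E\,\Phi(x)=p+\rho H'(p-x),
\end{equation}
and each update with a fresh batch shrinks the $\ell_1$ bias by the factor $\rho$. The first iterate $\Phi(0)$ is a rescaled classify and count estimate. The fixed point of \eqref{eq:mean} is the solution of \eqref{eq:q}, which is the target of adjusted classify and count. The matrix $M$ is never estimated.

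\subsection{Masking classes that attract errors}

The variance of $\Phi(x)$ grows like $\|x\|^2/\lambda$. If many classes are misclassified into a few, the iterates develop large coordinates and this variance is too large when $\lambda$ is small. If $p_i\leq\kappa/C$, however, setting a small fraction of the coordinates to zero causes little bias.

Fix an integer $L\geq1$ and $\eps\in(0,1]$, and put $h=\lfloor(1-\rho)\eps C/\kappa\rfloor$. A \emph{mask} is a diagonal matrix that sets $h$ coordinates to zero and keeps the others. Split the data into batches of sizes $n_0=\lfloor n/L^2\rfloor$ and $N_0=\lfloor N/L^2\rfloor$. Given masks $W_1,\ldots,W_{t-1}$, a \emph{run of length $t$} computes
\begin{equation}\label{eq:run}
X_1=\Phi(0),\qquad X_{s+1}=\Phi(W_sX_s),\quad s=1,\ldots,t-1,
\end{equation}
with a previously unused batch at each step. The estimator is built in two stages.
\begin{enumerate}
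\item For $t=1,\ldots,L-1$, make a run of length $t$. Let $W_t$ remove the $h$ coordinates of its output that are largest in absolute value, breaking ties by index.
\item Make a run of length $L$ and call its output $\widehat X$.
\end{enumerate}
This uses $L(L+1)/2\leq L^2$ batches. For a group $S$ we report
\begin{equation}\label{eq:psi}
\widehat\psi(S)=\widehat X(S)+\tfrac12(1-\one'\widehat X).
\end{equation}
The vector $\widehat X$ does not depend on $S$, and its entries may be negative. Under \eqref{eq:B} we have $b'B^{-1}x=\{Cb'x-(1-\omega)\one'x\}/\omega$. The computation therefore takes one pass over the data and $O(L^2C)$ further operations.

\section{Theory}\label{sec:theory}

We fix known constants $\eta\in(0,1/2)$ and $\kappa\geq4$ and make three assumptions.
\begin{enumerate}
\item (Balance) $G$ is known and satisfies \eqref{eq:B}.
\item (Sensitivity) $M_{ii}\geq1-\eta$ for all $i$.
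\item (Overlap) $p_i\leq\kappa/C$ for all $i$.
\end{enumerate}
Assumption 1 takes the place of the positivity assumption of \citet{fiksel}, and it does not require any belief to be close to certain. Assumption 2 is a quantitative form of their separability assumption, since it gives $\|M'x\|_1\geq(1-2\eta)\|x\|_1$. It places no structure on the errors. Assumption 3 says that no class is more than $\kappa$ times as frequent in $\cU$ as in $\cL$.

Let $\cP$ be the set of all $(p,F_1,\ldots,F_C)$ satisfying Assumptions 2 and 3. For a given $G$, the minimax risk is
\[
\cR(S)=\inf_{\widetilde\psi}\ \sup_{\cP}\ E|\widetilde\psi-p(S)|,
\]
where the infimum is over all estimators, including randomized ones. We call $S$ a \emph{broad group} if $C/4\leq|S|\leq3C/4$. Our upper bounds use only the moment conditions \eqref{eq:mom}, and our lower bounds use only categorical predictions. The results therefore hold whether or not compositional predictions are allowed.

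\begin{theorem}[Staircase limit]\label{th:stair}
Fix an integer $L\geq1$. Let $C\to\infty$, with $n$, $N$, $G$ and a broad group $S$ depending on $C$. Suppose that Assumptions 1--3 hold and that
\[
N_*\lambda^{L-1}\to\infty,\qquad N_*\lambda^{L}\to0 .
\]
\begin{enumerate}
\item[(i)] $\cR(S)\to\rho^L/2$.
\item[(ii)] For each $\zeta>0$, there is an interval estimate of $p(S)$ of length $\rho^L+\zeta$ whose worst-case coverage over $\cP$ tends to one. Every interval estimate of length at most $\rho^L-\zeta$ has worst-case coverage at most $1/2+o(1)$.
\end{enumerate}
\end{theorem}

For $N\geq C$ and $L\geq2$, the condition reads $C^{1-1/(L-1)}\ll\omega n\ll C^{1-1/L}$. Part (ii) limits any extension of the interval estimates of \citet[Theorem 4]{fiksel} to this regime. The theorem follows from two finite-sample bounds.

\begin{theorem}[Lower bound]\label{th:lower}
Let $L\geq1$, $\delta\in(0,1)$ and $C\geq8(L+2)$. Under Assumptions 1--3, every broad group $S$ satisfies
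\[
\cR(S)\geq\frac{\{(1-\delta)\rho\}^L}{2}\left[1-\left\{2N_*\Big(\frac{256(L+1)^2\lambda}{\delta}\Big)^L\right\}^{1/2}\right].
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{th:upper}
Let $L\geq1$, $\eps\in(0,1]$ and $n,N\geq L^2$. Under Assumptions 1--3, every $g\in[-1,1]^C$ satisfies
\begin{equation}\label{eq:upper}
\sup_\cP E|g'(\widehat X-p)|\leq\rho^L+\eps+\left[\frac L{N_*}\Big\{8L^2+\frac{\kappa}{(1-\rho)\eps}\Big\}\Big(1+\frac{72L^2}{\lambda}\Big)^{L-1}\right]^{1/2}.
\end{equation}
For every group $S$, the risk of $\widehat\psi(S)$ is at most half of this bound.
\end{theorem}

We sketch the construction behind Theorem \ref{th:lower}. The classes are arranged in layers $0,\ldots,L$, and each class has a hidden type, $+$ or $-$. Errors go from one layer to classes of the opposite type in the next. The population is supported on a single type $\theta$, with mass decaying geometrically across the layers. The decay is chosen so that, beyond layer $0$, misclassified instances exactly fill in the absent type. The unlabeled data then depend on $\theta$ only in layer $0$, whereas $p(S)$ depends on $\theta$ only in layer $L$, and there by about $\rho^L$.

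With exact labels, an instance can reveal at most the relative type of two classes in adjacent layers. Learning $\theta$ requires a path of $L$ such instances, and the expected number of paths is $O(N_*\lambda^L)$. For uncertain labels, we show that a belief is no more informative than an exact label that is kept with probability $O(\omega)$ and otherwise erased. This comparison holds because the errors are spread over many classes.

The proof of Theorem \ref{th:upper} uses only that $B$ is known and that $B-(\omega/C)I$ is positive semidefinite. The proof of Theorem \ref{th:lower} uses only that $E(b)=u$ and that $x'Bx\leq\omega\|x\|^2/C$ for $x\perp\one$. Theorem \ref{th:stair} therefore extends to any known $G$ with mean $u$ for which the eigenvalues of $B$ on $\one^\perp$ lie within constant factors of $\omega/C$.

\subsection{Consistency and rate of convergence}

Theorems \ref{th:lower} and \ref{th:upper} also allow $L$ to grow, which gives the exact condition for consistency.

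\begin{corollary}\label{cor:rate}
Let $C,N\to\infty$, let $S$ be a broad group, and suppose that Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] $\cR(S)\to0$ if and only if $N_*\lambda^L\to\infty$ for every fixed $L\geq1$. For $N\geq C$, this means $\omega n\geq C^{1-o(1)}$.
\item[(ii)] If $\log\log N_*\ll\log(1/\lambda)\ll\log N_*$, then
\[
\log\frac1{\cR(S)}=\{1+o(1)\}\,\frac{\log(1/\rho)\,\log N_*}{\log(1/\lambda)} .
\]
\end{enumerate}
\end{corollary}

\subsection{Estimators that report a probability vector}

GBQL reports a posterior mean $\widehat p$, and the prevalence of any group is then read off as $\widehat p(S)$. The vector $\widehat X$ can be used in the same way, since \eqref{eq:upper} applies to the indicator of any given $S$. The next result shows that its negative entries cannot be avoided.

\begin{theorem}[Cost of nonnegativity]\label{th:nonneg}
Let $C\geq2$, suppose that Assumptions 1--3 hold, and put $\Delta=\min\{1,(C/n)^{1/2}\}$.
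\begin{enumerate}
\item[(i)] For every $N$, every estimator $\widehat p$ with nonnegative entries satisfies
\[
\sup_\cP\ \max_S\ |E\widehat p(S)-p(S)|\geq\eta\Delta/170 .
\]
\item[(ii)] Suppose also that $\widehat p$ sums to one and is equivariant under relabeling of the classes, and that $G$ is invariant under relabeling. Then every broad group $S$ satisfies
\[
\sup_\cP|E\widehat p(S)-p(S)|\geq\eta\Delta/670 .
\]
\item[(iii)] There is a probability vector $\widehat p$ with $\sup_\cP E\|\widehat p-p\|_1\leq A\{\lambda^{-1/2}+(C/N)^{1/2}\}$, where $A$ depends only on $\eta$ and $\kappa$.
\end{enumerate}
\end{theorem}

Part (i) covers GBQL with any prior and learning rate that are not chosen with knowledge of $S$. Part (ii) covers, for each given broad group, GBQL with uniform priors or with symmetric shrinkage towards $M=I$. Part (iii) shows that the order $\Delta$ is sharp when $N\geq n$ and $\omega$ is bounded away from zero.

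For example, take exact labels, $N\geq C$ and $n=C/\log C$. The worst-case error of GBQL with such a prior stays above a positive constant. By Corollary \ref{cor:rate}, the minimax error tends to zero.

\subsection{Merging classes before quantification}

Merging classes reduces the dimension of $M$. It is valid if the misclassification rates of the merged categories are the same in $\cL$ and $\cU$. This does not follow from the same property for the original classes, because the composition of a category can differ between the two sets.

\begin{proposition}[Cost of merging]\label{prop:merge}
Suppose that Assumptions 1--3 hold. Partition the classes into at most $C/4-4$ categories, and let the broad group $S$ be a union of categories. Any estimator that uses the unlabeled predictions only through their category totals has worst-case risk at least $\rho/2$ for $p(S)$, whatever $n$ and $N$ are.
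\end{proposition}

The estimator \eqref{eq:psi} with $L=1$ uses only these totals and no labels, and its risk is at most $\rho/2+N^{-1/2}$. Merging thus confines the analysis to the first step of the staircase.

\section{Discussion}\label{sec:disc}

Under Assumptions 1--3, the number of labels needed to estimate a broad group prevalence to a fixed accuracy is a power of $C$ below one, although $M$ has order $C^2$ parameters. Uncertainty in the labels inflates this number by the reciprocal of their Brier skill score. To attain the limit, an analysis must keep the fine classes. It must also either target the group directly or allow negative estimates for individual classes.

These are worst-case results for large $C$. The constants in the finite-sample bounds are large, and we make no claim that \eqref{eq:psi} improves on GBQL for a list of 21 causes.

Some questions remain open. At a threshold, where $N_*\to\infty$ and $N_*\lambda^L$ has a positive finite limit, we show only that the limit points of $\cR(S)$ lie in $[\rho^{L+1}/2,\rho^L/2]$. We have not treated an unknown $G$, or beliefs for which the eigenvalues of $B$ on $\one^\perp$ have different orders. Parts (i) and (iii) of Theorem \ref{th:nonneg} do not match when $\omega\to0$.

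\begin{thebibliography}{99}
\bibitem[Abbe and Boix-Adser\`a(2020)]{abbe} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability} 30.
\bibitem[Abowd et al.(2021)]{abowd} Abowd, J. et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. \emph{NeurIPS}.
\bibitem[Agarwal et al.(2017)]{agarwal} Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. \emph{Journal of Machine Learning Research} 18.
\bibitem[Andoni et al.(2019)]{andoni} Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems in sublinear time. \emph{ITCS}. arXiv:1809.02995.
\bibitem[Azizzadenesheli et al.(2019)]{azizzadenesheli} Azizzadenesheli, K., Liu, A., Yang, F. and Anandkumar, A. (2019). Regularized learning for domain adaptation under label shifts. \emph{ICLR}.
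\bibitem[Datta et al.(2021)]{datta} Datta, A., Fiksel, J., Amouzou, A. and Zeger, S. (2021). Regularized Bayesian transfer learning for population-level etiological distributions. \emph{Biostatistics} 22.
\bibitem[Dussap et al.(2023)]{dussap} Dussap, B., Blanchard, G. and Ch\'erief-Abdellatif, B.-E. (2023). Label shift quantification with robustness guarantees via distribution feature matching. \emph{ECML PKDD}. arXiv:2306.04376.
\bibitem[Fiksel et al.(2022)]{fiksel} Fiksel, J., Datta, A., Amouzou, A. and Zeger, S. (2022). Generalized Bayes quantification learning under dataset shift. \emph{Journal of the American Statistical Association} 117. arXiv:2001.05360.
\bibitem[Forsythe and Leibler(1950)]{forsythe} Forsythe, G. and Leibler, R. (1950). Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation} 4.
\bibitem[Jacob and Thiery(2015)]{jacob} Jacob, P. and Thiery, A. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics} 43.
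\bibitem[Kong and Valiant(2018)]{kong} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}. arXiv:1805.01626.
\bibitem[Kwok et al.(2025)]{kwok} Kwok, T. C., Wei, Z. and Yang, M. (2025). On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891.
\bibitem[Lipton et al.(2018)]{lipton} Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. \emph{ICML}.
\bibitem[Polyanskiy and Wu(2020)]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2.
\bibitem[Vaz et al.(2019)]{vaz} Vaz, A. F., Izbicki, R. and Stern, R. B. (2019). Quantification under prior probability shift: the ratio estimator and its extensions. \emph{Journal of Machine Learning Research} 20.
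\bibitem[Verbin and Yu(2011)]{verbin} Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. \emph{SODA}.
\end{thebibliography}

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

Lemmas \ref{lem:step} and \ref{lem:mask} concern the estimator, and Lemmas \ref{lem:compare}--\ref{lem:info} concern the lower bound. The proofs of the results in Section \ref{sec:theory} follow them.

\subsection{Lemmas for the upper bound}

Let $\mathcal A$ be the set of $C\times C$ matrices whose columns have Euclidean norm at most one. If $A\in\mathcal A$, then $\|Aa\|\leq1$ for every probability vector $a$. Consequently $AH'W\in\mathcal A$ for every stochastic matrix $H$ and mask $W$.

\begin{lemma}\label{lem:step}
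For fixed $x\in\mathbb R^C$, equation \eqref{eq:mean} holds, and for every $A\in\mathcal A$,
\[
E\|A\{\Phi(x)-E\Phi(x)\}\|^2\leq\frac4{N_0}+\frac{4C\|x\|^2}{\omega n_0}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $E\{(b'B^{-1}x)a\}=M'E(bb')B^{-1}x=M'x$. Hence $E\Phi(x)=x+(I+\rho H')(p-x)$, which is \eqref{eq:mean}.

The summands in \eqref{eq:Phi} are independent. An unlabeled summand has $E\|Aa\|^2\leq1$. A labeled summand has
\[
E\|(b'B^{-1}x)Aa\|^2\leq E(b'B^{-1}x)^2=x'B^{-1}x\leq C\|x\|^2/\omega .
\]
Finally, $(1-\eta)^{-2}\leq4$.
\end{proof}

For fixed masks, let $x_s$ be the mean of $X_s$ in the run \eqref{eq:run}, and let
\[
v_s=\sup_{A\in\mathcal A}E\|A(X_s-x_s)\|^2 .
\]
Both are functions of $W_1,\ldots,W_{s-1}$ only. They become random when we substitute the masks chosen by the algorithm.

\begin{lemma}\label{lem:mask}
Let $\Gamma=1+36C/(\omega n_0)$ and $\beta=4/N_0+1/(h+1)$. For $s\leq L$,
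\begin{enumerate}
\item[(i)] $\|x_s-p\|_1\leq\min(1,\rho^s+\eps)$ for any masks;
\item[(ii)] $E(v_s)\leq s\Gamma^{s-1}\beta$ for the masks chosen by the algorithm.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, $x_1-p=\rho H'p$ and
\[
x_{s+1}-p=\rho H'\{W_s(p-x_s)+(I-W_s)p\}.
\]
Assumption 3 gives $\|(I-W_s)p\|_1\leq h\kappa/C\leq(1-\rho)\eps$. Since $H'$ does not increase $\ell_1$ norms,
\[
\|x_1-p\|_1=\rho,\qquad\|x_{s+1}-p\|_1\leq\rho\{\|x_s-p\|_1+(1-\rho)\eps\}.
\]
By induction, $\|x_s-p\|_1\leq\rho^s+\rho\eps$. As $\rho(2-\rho)\leq1$, induction also gives $\|x_s-p\|_1\leq1$. This proves (i) and shows that $\|x_s\|_1\leq2$.

For (ii), first fix the masks and put $\mu=\omega n_0/C$. We have
\[
X_{s+1}-x_{s+1}=-\rho H'W_s(X_s-x_s)+\xi,
\]
where $\xi=X_{s+1}-E(X_{s+1}\mid X_s)$ has conditional mean zero. Moreover $E\|W_sX_s\|^2\leq\|W_sx_s\|^2+v_s$. Lemma \ref{lem:step} therefore gives $v_1\leq4/N_0$ and
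\begin{equation}\label{eq:vrec}
v_{s+1}\leq v_s+\frac4{N_0}+\frac4\mu\big(\|W_sx_s\|^2+v_s\big).
\end{equation}

Now let $Z$ be the output of the run that selects $W_s$. That run uses fresh batches. Given $W_1,\ldots,W_{s-1}$, its output has mean $x_s$, and $E\|Z-x_s\|^2\leq v_s$. Let $W^*$ remove the $h$ largest coordinates of $x_s$ in absolute value. Each remaining coordinate is at most $\|x_s\|_1/(h+1)$ in absolute value, so $\|W^*x_s\|^2\leq4/(h+1)$. Because $W_s$ minimizes $\|WZ\|$ over all masks,
\[
\|W_sx_s\|\leq\|W_sZ\|+\|Z-x_s\|\leq\|W^*Z\|+\|Z-x_s\|\leq\|W^*x_s\|+2\|Z-x_s\| .
\]
Hence $E\|W_sx_s\|^2\leq8/(h+1)+8E(v_s)$. Taking expectations in \eqref{eq:vrec},
\[
E(v_{s+1})\leq\Big(1+\frac{36}\mu\Big)E(v_s)+\frac4{N_0}+\frac{32}{\mu(h+1)}\leq\Gamma\{E(v_s)+\beta\}.
\]
Since $E(v_1)\leq\beta$ and $\Gamma\geq1$, part (ii) follows by induction.
\end{proof}

\subsection{Lemmas for the lower bound}

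For a stochastic matrix $H$, let $Q_H$ be the law of $(b,j)$ when $b\sim G$, $y\sim b$, and $j$ is drawn from row $y$ of $H$. Thus $Q_H(db,j)=(b'H_{*j})\,G(db)$, where $H_{*j}$ is column $j$. The pair $(y,j)$ has probability mass function $H/C$.

\begin{lemma}\label{lem:compare}
Let $H^1$ and $H^2$ be stochastic matrices with the same column sums and with all entries in $[\delta/C,K/C]$. With $\pi=\min(1,2K\omega/\delta)$,
\[
D_{KL}(Q_{H^1}\|Q_{H^2})\leq\pi\,D_{KL}(H^1/C\,\|\,H^2/C).
\]
\end{lemma}

\begin{proof}
The pair $(b,j)$ is obtained from $(y,j)$ by drawing $b$ from its law given $y$, which does not depend on $H$. The data processing inequality gives the claim with $1$ in place of $\pi$.

Next let $D=H^1-H^2$. Its columns sum to zero, so \eqref{eq:B} gives $D_{*j}'BD_{*j}=\omega\|D_{*j}\|^2/C$. Bound the Kullback--Leibler divergence by the chi-square divergence and use $b'H^2_{*j}\geq\delta/C$. This gives
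\[
D_{KL}(Q_{H^1}\|Q_{H^2})\leq\sum_jE_G\frac{(b'D_{*j})^2}{b'H^2_{*j}}\leq\frac C\delta\sum_jD_{*j}'BD_{*j}=\frac\omega\delta\sum_{i,j}D_{ij}^2 .
\]
On the other hand, $x\log(x/z)-x+z\geq(x-z)^2/\{2\max(x,z)\}$ for $x,z>0$. Summing over the entries,
\[
D_{KL}(H^1/C\,\|\,H^2/C)\geq\frac1{2K}\sum_{i,j}D_{ij}^2 .
\]
The two displays give the claim with $2K\omega/\delta$ in place of $\pi$.
\end{proof}

\textbf{The construction.} Let $S$ be a broad group, $C\geq8(L+2)$ and $\delta\in[0,1)$. Put $\rho_\delta=(1-\delta)\rho$ and $K=8(L+1)$, and define
\[
w_t=(1-\rho_\delta)\rho_\delta^t\quad(0\leq t<L),\qquad w_L=\rho_\delta^L,\qquad m_t=\big\lceil C\max(w_t/4,\,1/K)\big\rceil\quad(0\le t\le L).
\]
Then $\sum_tw_t=1$ and
\begin{equation}\label{eq:room}
m_L\leq\lceil C/4\rceil,\qquad 2\sum_{t=0}^Lm_t\leq\frac{3C}4+2(L+1)\leq C-2 .
\end{equation}

We choose disjoint pairs of classes $v=\{v^+,v^-\}$, with $m_t$ pairs forming \emph{layer} $t$. Each pair in layer $L$ has $v^+\in S$ and $v^-\notin S$. Each pair in the other layers lies entirely inside $S$ or entirely outside it. This is possible by \eqref{eq:room}, because pairing within $S$ and within its complement leaves at most two classes over. The remaining classes are called \emph{unused}.

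Let $\theta$ and the $\sigma_v$, for $v$ in layers $0,\ldots,L-1$, be independent uniform signs. Set $\sigma_v=+1$ in layer $L$. The \emph{type} of the class $v^\pm$ is $\pm\sigma_v$, so layer $t$ has $m_t$ classes of each type.

Define a stochastic matrix $H^\circ$ as follows. The row of a class of type $\tau$ in layer $t$ is uniform on the classes of type $-\tau$ in layer $\min(t+1,L)$. The row of an unused class is $u'$. Put
\[
H=(1-\delta)H^\circ+\delta\one u',\qquad M=(1-\eta)I+\eta H .
\]
Let $p_i=w_t/m_t$ if $i$ has type $\theta$ and lies in layer $t$, and let $p_i=0$ otherwise. Predictions are categorical.

\begin{lemma}\label{lem:constr}
For all values of $(\theta,\sigma)$, Assumptions 2 and 3 hold, and the following are true.
\begin{enumerate}
\item[(i)] $p(S)=c+\rho_\delta^L\,I(\theta=+1)$, where $c$ does not depend on $(\theta,\sigma)$.
\item[(ii)] The entries of $H$ lie in $[\delta/C,K/C]$, and its column sums do not depend on $\sigma$.
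\item[(iii)] $H_{ij}$ depends on $\sigma$ only if $i\in v$ and $j\in v'$ for pairs $v,v'$ in layers $t,t+1$. It then depends only on $\sigma_v\sigma_{v'}$.
\item[(iv)] $q_j=(M'p)_j$ depends on $(\theta,\sigma)$ only if $j\in v$ for a pair $v$ in layer $0$. It then depends only on $\theta\sigma_v$, and $q(v)$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $M_{ii}\geq1-\eta$ and $p_i\leq4/C$.

For (i), each pair contains exactly one class of type $\theta$. Hence the layers below $L$ contribute a constant to $p(S)$. Layer $L$ contributes $w_L$ if $\theta=+1$ and nothing otherwise.

For (ii), the bounds follow from $m_t\geq C/K$. The column sums are constant because the number of classes of each type in each layer is fixed. Part (iii) follows from the definition of $H^\circ$.

For (iv), write
\[
q=(1-\eta)(p+\rho_\delta H^{\circ\prime}p)+\eta\delta u .
\]
The vector $\rho_\delta H^{\circ\prime}p$ is supported on the classes of type $-\theta$ in layers $1,\ldots,L$, and is uniform on them within each layer. Its mass in layer $t$ is $\rho_\delta w_{t-1}=w_t$ for $1\leq t<L$. Its mass in layer $L$ is $\rho_\delta(w_{L-1}+w_L)=w_L$. Thus $q_j=(1-\eta)w_t/m_t+\eta\delta/C$ for every class $j$ in layer $t\geq1$, whatever its type. In layer $0$ and on the unused classes, $q_j=(1-\eta)p_j+\eta\delta/C$. This proves (iv).
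\end{proof}

\begin{lemma}\label{lem:info}
Let $\delta>0$, and let $P_\pm$ be the law of the data given $\theta=\pm1$, averaged over $\sigma$. Then
\[
\mathrm{TV}(P_+,P_-)^2\leq2N_*(4K^2\lambda/\delta)^L .
\]
\end{lemma}

\begin{proof}
Let $U$ denote the unlabeled data and write $\mathcal I$ for mutual information.

\emph{Step 1: replacing beliefs by erased labels.} A labeled instance can be simulated from a draw $Y=(b,j)$ of $Q_H$ without knowing $(\theta,\sigma)$. With probability $\eta$, output $(b,e_j)$. Otherwise draw new $\tilde b\sim G$ and $\tilde y\sim\tilde b$, and output $(\tilde b,e_{\tilde y})$. Hence
\[
\mathcal I(\theta;\text{data})\leq\mathcal I(\theta;U,Y_1,\ldots,Y_n),
\]
where $Y_r\sim Q_H$.

Take $\pi$ from Lemma \ref{lem:compare}. Let $Z_r$ be a draw $(y,j)$ from $H/C$ with probability $\pi$, and a blank symbol otherwise. Let $U$ and all the $Y_r$ and $Z_r$ be independent given $(\theta,\sigma)$.

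Fix $r$ and put $T=(U,Z_1,\ldots,Z_{r-1},Y_{r+1},\ldots,Y_n)$. Let $H^1=E(H\mid\theta,T)$ and $H^2=E(H\mid T)$. The laws of $Y_r$ and $Z_r$ are affine in $H$, so
\[
\mathcal I(\theta;Y_r\mid T)=E\,D_{KL}(Q_{H^1}\|Q_{H^2}),\qquad
\mathcal I(\theta;Z_r\mid T)=\pi\,E\,D_{KL}(H^1/C\,\|\,H^2/C).
\]
By Lemma \ref{lem:constr}(ii), the matrices $H^1$ and $H^2$ satisfy the conditions of Lemma \ref{lem:compare}. The chain rule then gives $\mathcal I(\theta;T,Y_r)\leq\mathcal I(\theta;T,Z_r)$. Applying this for $r=1,\ldots,n$,
\begin{equation}\label{eq:hybrid}
\mathcal I(\theta;\text{data})\leq\mathcal I(\theta;U,Z_1,\ldots,Z_n).
\end{equation}

\emph{Step 2: a graph on the pairs.} Join a pair $v$ in layer $t$ to a pair $v'$ in layer $t+1$ if some $Z_r=(y,j)$ has $y\in v$ and $j\in v'$. Call a pair in layer $0$ \emph{marked} if it contains the prediction of some unlabeled instance. Let $\mathcal E$ be the event that a marked pair is connected to layer $L$. This event is determined by $(U,Z_1,\ldots,Z_n)$.

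Suppose that $\mathcal E$ fails. Change the sign of $\theta$, and of $\sigma_v$ for every $v$ in a connected component that contains a marked pair. No sign in layer $L$ changes, so this involution preserves the prior. It also preserves $\theta\sigma_v$ for every marked $v$, and $\sigma_v\sigma_{v'}$ for every edge. By Lemma \ref{lem:constr}(iii) and (iv), it preserves the likelihood. The posterior of $\theta$ is therefore uniform outside $\mathcal E$, and
\begin{equation}\label{eq:perc}
\mathcal I(\theta;U,Z_1,\ldots,Z_n)\leq P(\mathcal E)\log2 .
\end{equation}

\emph{Step 3: counting paths.} Edges join only adjacent layers. On $\mathcal E$ there is therefore a self-avoiding path with exactly $L$ edges that starts at a marked pair.

Condition on $(\theta,\sigma,U)$. There are at most $N_*$ marked pairs, and at most $(C/2)^L$ possible paths start at each. A given $Z_r$ creates a given edge with probability at most $4\pi K/C^2$, and distinct edges come from distinct $r$. A given path is thus present with probability at most $(4n\pi K/C^2)^L$. Hence
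\[
P(\mathcal E)\leq N_*(2K\pi n/C)^L\leq N_*(4K^2\lambda/\delta)^L .
\]

Finally, apply Pinsker's inequality to each of $P_\pm$ and their average. This gives $\mathrm{TV}(P_+,P_-)^2\leq2\,\mathcal I(\theta;\text{data})$. Combining this with \eqref{eq:hybrid} and \eqref{eq:perc} proves the lemma.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Use the construction above as a prior. By Lemma \ref{lem:constr}(i), any estimator has worst-case risk at least
\begin{equation}\label{eq:lecam}
\tfrac12E_+|\widetilde\psi-c-\rho_\delta^L|+\tfrac12E_-|\widetilde\psi-c|\geq\tfrac12\rho_\delta^L\{1-\mathrm{TV}(P_+,P_-)\}.
\end{equation}
Now apply Lemma \ref{lem:info} with $4K^2=256(L+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The final run is independent of the masks. Given the masks, $\widehat X$ therefore has mean $x_L$. Since $e_1g'\in\mathcal A$, Lemma \ref{lem:mask} gives
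\begin{equation}\label{eq:biasvar}
|g'(x_L-p)|\leq\rho^L+\eps,\qquad E\{g'(\widehat X-x_L)\}^2\leq L\Gamma^{L-1}\beta .
\end{equation}
We have $n_0\geq n/(2L^2)$, $N_0\geq N/(2L^2)$ and $h+1\geq(1-\rho)\eps C/\kappa$. Hence
\[
\Gamma\leq1+\frac{72L^2}\lambda,\qquad\beta\leq\frac1{N_*}\Big\{8L^2+\frac\kappa{(1-\rho)\eps}\Big\},
\]
which proves \eqref{eq:upper}. For the last claim, take $g_i=1$ for $i\in S$ and $g_i=-1$ otherwise. Then $\widehat\psi(S)-p(S)=g'(\widehat X-p)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stair}]
The two conditions imply $\lambda\to0$ and $N_*\to\infty$. For $L\geq2$ they also imply $n\geq C\lambda\geq N_*\lambda^{L-1}\to\infty$. So $n,N\geq L^2$ eventually.

For fixed $\eps$, the last term of \eqref{eq:upper} tends to zero, and $\limsup\cR(S)\leq(\rho^L+\eps)/2$. For fixed $\delta$, Theorem \ref{th:lower} gives $\liminf\cR(S)\geq\rho_\delta^L/2$. Letting $\eps,\delta\to0$ proves (i).

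For (ii), take $\eps=\min(1,\zeta/2)$. By \eqref{eq:biasvar} and Chebyshev's inequality, the interval $\widehat\psi(S)\pm(\rho^L+\zeta)/2$ has coverage tending to one uniformly over $\cP$.

Conversely, choose $\delta>0$ with $\rho_\delta^L>\rho^L-\zeta$. An interval of length at most $\rho^L-\zeta$ cannot contain both $c$ and $c+\rho_\delta^L$. Its coverage probabilities under $P_+$ and $P_-$ therefore sum to at most $1+\mathrm{TV}(P_+,P_-)$. This is $1+o(1)$ by Lemma \ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
\textbf{Part (i).} Suppose that $N_*\lambda^L\to\infty$ for every $L$. Then $n\to\infty$, and Theorem \ref{th:upper} gives $\limsup\cR(S)\leq(\rho^L+\eps)/2$ for all $L$ and $\eps$. Hence $\cR(S)\to0$.

Otherwise, $N_*\lambda^L$ is bounded along a subsequence for some $L$. Since $N_*\to\infty$, we have $\lambda\to0$ and $N_*\lambda^{L+1}\to0$ along it. By Theorem \ref{th:lower}, the lower limit of $\cR(S)$ along this subsequence is at least $\rho^{L+1}/2$.

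\textbf{Part (ii).} Put $\ell=\log N_*/\log(1/\lambda)$, which tends to infinity, and fix $\zeta\in(0,1)$. For $1\le L\leq2\ell+1$ we have $L=o(\log N_*)$ and $\log(L+1)=o\{\log(1/\lambda)\}$. Also $n\geq C\lambda\geq N_*^{1-o(1)}$. The size conditions of both theorems thus hold eventually.

Take $L=\lceil(1+\zeta)\ell\rceil$ and $\delta=\zeta$ in Theorem \ref{th:lower}. The quantity under the square root is at most $N_*^{-\zeta+o(1)}$. Hence $\cR(S)\geq\{(1-\zeta)\rho\}^L/4$ eventually.

Take $L=\lfloor(1-\zeta)\ell\rfloor$ and $\eps=\rho^L$ in Theorem \ref{th:upper}. Then $\rho^L=N_*^{-o(1)}$, and the last term of \eqref{eq:upper} is at most $N_*^{-\zeta/2+o(1)}$. Hence $\cR(S)\leq2\rho^L$ eventually. Taking logarithms and letting $\zeta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonneg}]
\textbf{Part (i).} Beliefs can be simulated from exact labels. We may therefore assume that the labels are exact and that $\widehat p$ is randomized. We may also assume that $E\widehat p$ is finite.

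Let $m=\lfloor C/2\rfloor\geq C/3$, and let $V$ and $V'$ be disjoint sets of $m$ classes. Put $\gamma=\min\{1,(m/n)^{1/2}\}$, so that $\gamma\geq\Delta/\sqrt3$. For $k\in\{0,1,2\}^V$, let $o_j=\rho e^{-\gamma k_j}$ and $\bar o=m^{-1}\sum_{j\in V}o_j$. For $i\in V'$ and $j\in V$, define
\[
M_{ii}=\frac1{1+\bar o},\qquad M_{ij}=\frac{o_j}{m(1+\bar o)},\qquad p_i=\frac{(1-\eta)(1+\bar o)}m,\qquad p_j=\frac{\eta(1-e^{-\gamma k_j})}m .
\]
All classes outside $V'$ are predicted without error, and a leftover class has prevalence zero. Predictions are categorical.

Since $\bar o\leq\rho$ and $(1-\eta)(1+\rho)=1$, we have $M_{ii}\geq1-\eta$, $\sum_ip_i=1$ and $\max_ip_i\leq1/m\le3/C$. Moreover $q_i=(1-\eta)/m$ on $V'$ and $q_j=\eta/m$ on $V$. The law of the unlabeled data is thus the same for all $k$.

Fix $j\in V$ and all coordinates of $k$ other than $k_j$. As a function of $k_j=s$, the probability of any data set is proportional to
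\[
P_s=e^{-\gamma sn_j}\big(\alpha+\rho e^{-\gamma s}/m\big)^{-n'} .
\]
Here $\alpha=1+m^{-1}\sum_{l\neq j}o_l\geq1$, the number of labeled instances with class in $V'$ is $n'\leq n$, and $n_j$ of these are predicted as $j$. Therefore
\[
\frac{P_1^2}{P_0P_2}=\left\{1+\frac{\alpha(\rho/m)(1-e^{-\gamma})^2}{(\alpha+\rho e^{-\gamma}/m)^2}\right\}^{n'}\leq\Big(1+\frac{\gamma^2}m\Big)^n\leq e .
\]
Let $f_s$ be the mean of $\widehat p_j$ when $k_j=s$. Because $\widehat p_j\geq0$, the Cauchy--Schwarz inequality gives $f_1^2\leq e\,f_0f_2$.

The three true values of $p_j$ are $0$, $\tau=\eta(1-e^{-\gamma})/m$, and $(1+e^{-\gamma})\tau\leq2\tau$. If all three biases were at most $\tau/8$ in absolute value, we would have $(7/8)^2\leq e\,(1/8)(17/8)$, which is false. The average of the three absolute biases is thus at least $\tau/24$.

Sum over $j\in V$ and average over uniform $k$. It follows that some $k$ has
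\begin{equation}\label{eq:l1bias}
\|E\widehat p-p\|_1\geq m\tau/24\geq\eta\gamma/48 .
\end{equation}
Take $S$ to be either the set of classes with positive bias or the set with negative bias. One of these has absolute bias at least $\eta\gamma/96\geq\eta\Delta/170$.

\textbf{Part (ii).} For the parameter in \eqref{eq:l1bias}, let $\phi(s)$ be the sum of the $s$ largest entries of $E\widehat p-p$. The function $\phi$ is concave, vanishes at $0$ and $C$, and has maximum $\|E\widehat p-p\|_1/2$. For $C/4\leq s\leq3C/4$, concavity gives
\[
\phi(s)\geq\|E\widehat p-p\|_1/8\geq\eta\gamma/384\geq\eta\Delta/670 .
\]
So some group of size $|S|$ has at least this bias. Relabel the classes to map that group to $S$. The set $\cP$ and the law $G$ are invariant, and $\widehat p$ is equivariant, which proves the claim.

\textbf{Part (iii).} We may assume $(1-\rho)\min(n,N)\geq1$, since otherwise the bound is trivial for large $A$. Let $T$ be the largest integer with $(1-\rho)\rho^{T-1}\min(n,N)\geq1$. For $s=1,\ldots,T$, form disjoint batches of sizes
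\[
n_s=\lfloor(1-\rho)\rho^{T-s}n\rfloor,\qquad N_s=\lfloor(1-\rho)\rho^{T-s}N\rfloor .
\]
Each size is at least half of its unrounded value. Starting from $X_0=0$, let $X_s$ be $\Phi(X_{s-1})$, computed from batch $s$, with each coordinate clipped to $[0,\kappa/C]$.

Clipping moves no coordinate away from $p$, and it ensures $C\|X_s\|^2\leq\kappa^2$. By Lemma \ref{lem:step} and $\|\cdot\|_1\leq\sqrt C\|\cdot\|$,
\[
E\|X_s-p\|_1\leq\rho\,E\|X_{s-1}-p\|_1+2\Big(\frac C{N_s}+\frac{\kappa^2C}{\omega n_s}\Big)^{1/2}.
\]
Iterating this inequality,
\[
E\|X_T-p\|_1\leq\rho^T+\Big(\frac8{1-\rho}\Big)^{1/2}\big\{(C/N)^{1/2}+\kappa\lambda^{-1/2}\big\}\sum_{s=1}^T\rho^{(T-s)/2}.
\]
The sum is at most $1/(1-\sqrt\rho)$, and $\rho^T<1/\{(1-\rho)\min(n,N)\}$ by the choice of $T$. Finally, let $\widehat p=X_T/\|X_T\|_1$, or $\widehat p=u$ if $X_T=0$. Then $\|\widehat p-p\|_1\leq2\|X_T-p\|_1$, which proves the bound.
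\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:merge}]
Use the construction with $L=1$, $\delta=0$ and $\sigma_v=+1$ for all $v$. Choose each pair of layer $0$ inside a single category. This is possible because $2(m_0+m_1)\leq3C/4+4$, while pairing within categories leaves at most $C/4-4$ classes over.

The matrix $M$ does not depend on $\theta$, so neither does the law of the labeled data. By Lemma \ref{lem:constr}(iv), the category totals of $q$ do not depend on $\theta$ either. The data available to the estimator thus have the same law for $\theta=+1$ and $\theta=-1$. By Lemma \ref{lem:constr}(i), the two values of $p(S)$ differ by $\rho$. Inequality \eqref{eq:lecam} gives the bound $\rho/2$.
\end{proof}

\end{document}
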